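# The Bayes and MDL Estimators for Exponential Families Without Laplace's Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— Takeuchi showed that, in an exponential family, the projected Bayes estimate of the expectation parameter is the sample mean plus $1/N$ times the gradient of the log prior, with a uniform error $O(\sqrt{\ln N}/N^{3/2})$. He deduced a duality between Bayes and Minimum Description Length (MDL) estimators. We give a short proof of these results. It uses one convexity bound and one integration by parts, applied to two test functions. No Gaussian integral, shrinking neighborhood, or boundary term occurs. The proof dispenses with two of the three original assumptions and gives the error $O(N^{-3/2})$, whose exponent is optimal for priors of class $C^2$. For Jeffreys prior it gives $O(N^{-2})$.**

***Index Terms*—Bayes estimator, bias correction, exponential family, integration by parts, Jeffreys prior, Minimum Description Length principle.**

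## I. Introduction

This paper concerns two estimators that arise in universal coding. The MDL estimator minimizes the length of a two-step code [15]. The projected Bayes estimator selects the member of the model that is nearest to the Bayes predictive density in Kullback–Leibler (KL) divergence. Jeffreys prior is of particular interest, since its mixture is asymptotically maximin for the redundancy [3].

Takeuchi [13] compared these estimators for exponential families. Write $\theta$ for the canonical parameter, $\eta$ for the expectation parameter, $z$ for the mean of $N$ observations, and $\theta_z$ for the maximum-likelihood estimate (MLE). His main theorem [13, Theorem 1] says that the projected Bayes estimate with a $C^2$ prior $w$ has expectation parameter

$$z+\nabla\ln w(\theta_z)/N+O\big(\sqrt{\ln N}/N^{3/2}\big),$$

uniformly for $z$ in a compact set, and that the error is exponentially small if $w$ is constant. The duality between the two estimators [13, Theorems 2 and 3] is a consequence.

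The proof in [13] integrates by parts over the whole parameter set. For conjugate priors this step goes back to Diaconis and Ylvisaker [5]; see also [11] and [8, Lemma 3]. Two tasks remain, and they take up most of that proof. A boundary integral must be bounded, and the posterior mean of $\nabla\ln w$ must be evaluated. The latter is done by Laplace's method.

Laplace's method also underlies the expansions for general smooth models in [14] and the comparison of posterior means and modes in [12]. Closer to our argument are two works based on Stein's identity, that is, on integration by parts against test functions. Dehaene and Barthelmé [4] combine it with the Brascamp–Lieb inequality, for strongly log-concave densities on the line. Fischer, Gaunt, Reinert, and Swan [7] combine it with bounds for the Gaussian Stein equation, for three times differentiable posteriors that vanish at the boundary. Neither set of hypotheses covers the theorem of [13].

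All these approximations compare the posterior with a Gaussian distribution. Our observation is that the theorem needs no such comparison. We integrate by parts against a fixed cutoff function, so that there is no boundary integral. The gradient of the log likelihood is exactly $-N(\eta-z)$. Therefore the same formula, applied to the test function $\eta-z$, shows that the posterior mean of $|\eta-z|$ is $O(N^{-1/2})$. Since $\nabla\ln w$ is locally Lipschitz in $\eta$, the theorem follows.

The tools are classical. The second use of the formula is the equipartition argument of statistical mechanics, and convexity is already used to control tails in [13]. Our contribution is to show that these tools suffice. We prove Theorem 1 in Sections III and IV, and the two duality theorems in Sections V–VII. No result of [13] is assumed.

## II. Preliminaries

Let $\nu$ be a $\sigma$-finite Borel measure on $\mathbb R^n$, and put

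$$\psi(\theta)=\ln\int e^{\theta\cdot x}\nu(dx),\qquad \Theta_a=\{\theta:\psi(\theta)<\infty\},\qquad p_\theta(x)=e^{\theta\cdot x-\psi(\theta)}.$$

As in [13], the family is minimal: both $\Theta_a$ and the convex hull of the support of $\nu$ have dimension $n$. We use the following textbook facts [2].

- The set $\Theta_a$ and the function $\psi$ are convex, and distinct parameters give distinct distributions.
- On the interior $\Theta_a^\circ$, $\psi$ is of class $C^\infty$, its gradient $\eta(\theta)$ is the mean of $p_\theta$, and its Hessian $g=(g_{ij})$ is positive definite.
- The map $\theta\mapsto\eta$ is a diffeomorphism from $\Theta_a^\circ$ onto an open set $H_a$. We write its inverse as $z\mapsto\theta_z$.

The operators $\nabla$ and $\partial_i$ refer to $\theta$, and $\partial^i$ means $\partial/\partial\eta_i$. Put $(g^{ij})=g^{-1}$ and $T_{ijk}=\partial_i\partial_j\partial_k\psi$. An index is summed when it appears once above and once below. Jeffreys prior is $w_J=(\det g)^{1/2}$, and the prior uniform in $\eta$ is $w_\eta=\det g$. Differentiating the determinant gives

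$$\tau_i\equiv\partial_i\ln w_J=T_{ijk}g^{jk}/2. \tag{1}$$

For $z\in H_a$ and $\theta\in\Theta_a$, the KL divergence of $p_{\theta_z}$ and $p_\theta$ is

$$D_z(\theta)\equiv D(p_{\theta_z}\|p_\theta)=\psi(\theta)-\psi(\theta_z)-(\theta-\theta_z)\cdot z. \tag{2}$$

The function $D_z$ is convex, vanishes at $\theta_z$, and is positive elsewhere. Its gradient is $\eta-z$. If the data $x^N$ have sample mean $z$, the likelihood is proportional to $e^{-ND_z(\theta)}$. From (2), for $y,z\in H_a$,

$$D_y(\theta)=D_z(\theta)+D_y(\theta_z)+(\theta-\theta_z)\cdot(z-y). \tag{3}$$

Fix an open set $\Theta\subseteq\Theta_a$ and a compact set $H_{in}\subset\eta(\Theta)$, and let $\Theta_{in}=\{\theta_z:z\in H_{in}\}$. A *prior* is a measurable function $w\ge0$ on $\Theta$ that is positive and of class $C^2$ on some open set $U$ with $\Theta_{in}\subset U\subseteq\Theta$. It may be improper. The setting of [13] is the case $U=\Theta$. (The inclusion $\Theta_{in}\subset\Theta$ and the positivity of $w$ are used in [13, Section IV]. They make $\nabla\ln w(\theta_z)$ meaningful.) Choose $r>0$ so that the compact set

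$$K=\{\theta:\operatorname{dist}(\theta,\Theta_{in})\le r\}$$

lies in $U$.

From now on the sample mean $z$ belongs to $H_{in}$. Each $O(\cdot)$ bound holds for all $N$ beyond some threshold, and *neither the constant nor the threshold depends on $z$*. The letters $c$ and $C$ denote positive constants independent of $z$ and $N$. This covers the uniformity asserted in [13], which is over the sequences whose sample means stay in $H_{in}$ from a given time on.

## III. The Bayes Estimator

We write posterior averages as

$$\langle\phi\rangle=\frac1Z\int_\Theta\phi\,e^{-ND_z}w\,d\theta,\qquad Z=\int_\Theta e^{-ND_z}w\,d\theta.$$

The Bayes predictive density is $f_w(x)=\langle p_\theta(x)\rangle$. The projected Bayes estimate $\tilde f_w[x^N]$ is the density $p_\xi$, $\xi\in\Theta_a$, that minimizes $D(f_w\|p_\xi)$. We first recall why it is given by a posterior mean (cf. [13, Proposition 1]).

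*Proposition 1:* Suppose that $Z$ and $\langle|\eta|\rangle$ are finite, that $m=\langle\eta\rangle$ lies in $H_a$, and that the posterior risk $R(\xi)=\langle D(p_\theta\|p_\xi)\rangle$ is finite for some $\xi\in\Theta_a$. Then $\theta_m$ is the unique minimizer of both $R(\xi)$ and $D(f_w\|p_\xi)$. Thus $\eta(\tilde f_w[x^N])=\langle\eta\rangle$.

*Proof:* By (3),

$$D_\eta(\xi)=D_m(\xi)+D_\eta(\theta_m)+(\xi-\theta_m)\cdot(m-\eta).$$

Averaging gives $R(\xi)=D_m(\xi)+R(\theta_m)$. So $R$ is finite everywhere and is least only at $\theta_m$. The chain rule for KL divergence gives $R(\xi)=\langle D(p_\theta\|f_w)\rangle+D(f_w\|p_\xi)$. Both terms are nonnegative, hence finite, and the first does not involve $\xi$. Q.E.D.

We need only one assumption.

*Assumption A:* For some $y\in H_{in}$ and $M>0$, the function $(1+|\eta|)e^{-MD_y}w$ is integrable on $\Theta$.

Assumption 2 of [13] requires this for every $y\in H_{in}$ and all large $M$, so it implies Assumption A. The following convexity bound lets us pass from $y$ to an arbitrary sample mean.

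*Proposition 2:* There are $\delta,A>0$ such that, for all $y,z\in H_{in}$ and $\theta\in\Theta\setminus K$,

$$D_z(\theta)\ge\delta|\theta-\theta_z|/r\ge\delta,\qquad D_y(\theta)\le A\,D_z(\theta). \tag{4}$$

Consequently, if $M>0$ and $N\ge AM$, then

$$e^{-ND_z}\le e^{-(N-AM)\delta}\,e^{-MD_y}\quad\text{on }\Theta\setminus K. \tag{5}$$

*Proof:* Let $\delta$ be the minimum of $D_z(\theta_z+u)$ over $z\in H_{in}$ and $|u|=r$. It is positive by compactness. For $\theta\in\Theta\setminus K$ we have $t=r/|\theta-\theta_z|<1$, so convexity gives

$$\delta\le D_z(\theta_z+t(\theta-\theta_z))\le tD_z(\theta).$$

This is the first part of (4). Together with (3) and compactness, it yields

$$D_y(\theta)\le D_z(\theta)+C+C|\theta-\theta_z|\le(1+C/\delta+Cr/\delta)D_z(\theta).$$

Finally, $ND_z=(N-AM)D_z+AMD_z\ge(N-AM)\delta+MD_y$. Q.E.D.

*Theorem 1:* Under Assumption A,

$$\eta(\tilde f_w[x^N])=z+\nabla\ln w(\theta_z)/N+O(N^{-3/2}) \tag{6}$$

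uniformly for $z\in H_{in}$. The remainder is $O(e^{-cN})$ if $w$ is constant on $U$, and it is $O(N^{-2})$ if $w$ is of class $C^3$ on $U$.

*Remark:* This contains [13, Theorem 1]. Assumption 1 of [13], on the shape of $\partial\Theta$, and Assumption 3, on the integrability of $\nabla w$ against the likelihood, are not needed. For sufficiently smooth priors, a remainder of order $N^{-2}$ is familiar from Laplace expansions [14].

Since $w_J$ is of class $C^\infty$, formula (1) gives the following special case.

*Corollary 1:* If $w_J$ satisfies Assumption A, then

$$\eta(\tilde f_{w_J}[x^N])=z+\tau(\theta_z)/N+O(N^{-2}).$$

## IV. Proof of Theorem 1

Fix a $C^\infty$ function $\chi$ with compact support in $U$, such that $0\le\chi\le1$ and $\chi=1$ on $K$. Define $h:\mathbb R^n\to\mathbb R^n$ by

$$h(\eta(\theta))=\frac{\nabla(\chi w)(\theta)}{w(\theta)}\quad(\theta\in U),\qquad h=0\ \text{ outside }\eta(U).$$

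Then $h$ is of class $C^1$ with compact support, so it is bounded and Lipschitz. For $\theta\in K$ we have $h(\eta(\theta))=\nabla\ln w(\theta)$. Neither $\chi$ nor $h$ depends on $z$ or $N$.

*Step 1: The tail.* By uniform continuity, there is $s\in(0,r]$ such that $D_z(\theta)\le\delta/2$ whenever $z\in H_{in}$ and $|\theta-\theta_z|\le s$. Since $\min_Kw>0$, we get $Z\ge ce^{-N\delta/2}$. By (5) and Assumption A, the integral of $(1+|\eta|)e^{-ND_z}w$ over $\Theta\setminus K$ is $O(e^{-N\delta})$. Hence $Z$ and $\langle|\eta|\rangle$ are finite for large $N$, and, since $z$ is bounded,

$$\big\langle(1+|\eta-z|)\mathbf 1_{\Theta\setminus K}\big\rangle=O(e^{-N\delta/2}). \tag{7}$$

*Step 2: Integration by parts.* For $\phi\in C^1(\Theta)$, the function $\phi\chi we^{-ND_z}$ is of class $C^1$ with compact support. Its partial derivatives therefore integrate to zero. As $\nabla D_z=\eta-z$, this says

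$$N\langle\chi\phi\,(\eta_i-z_i)\rangle=\langle\phi\,h_i(\eta)+\chi\,\partial_i\phi\rangle. \tag{8}$$

Take $\phi=1$, and remove $\chi$ from the left side by (7):

$$\langle\eta\rangle=z+\langle h(\eta)\rangle/N+O(e^{-N\delta/2}). \tag{9}$$

Next take $\phi=\eta_i-z_i$ and sum over $i$:

$$N\langle\chi|\eta-z|^2\rangle=\langle(\eta-z)\cdot h(\eta)+\chi\operatorname{tr}g\rangle=O(1). \tag{10}$$

The last bound holds because $h$ and $\chi$ have compact support, so the function being averaged is bounded uniformly in $z$. By the Cauchy–Schwarz inequality, (10), and (7),

$$|\langle h(\eta)\rangle-h(z)|\le C\langle|\eta-z|\rangle\le C\langle\chi|\eta-z|^2\rangle^{1/2}+C\langle(1-\chi)|\eta-z|\rangle=O(N^{-1/2}).$$

Since $h(z)=\nabla\ln w(\theta_z)$, substitution in (9) shows that $\langle\eta\rangle$ has the expansion (6).

*Step 3: The two special cases.* If $w$ is constant on $U$, then $h(\eta(\theta))=0$ on $K$. So (7) and (9) give $\langle\eta\rangle=z+O(e^{-N\delta/2})$.

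If $w$ is of class $C^3$ on $U$, then $h$ is of class $C^2$. The remainder $q=h(\eta)-h(z)-h'(z)(\eta-z)$ satisfies both $|q|\le C|\eta-z|^2$ and $|q|\le C|\eta-z|$. Hence

$$\langle|q|\rangle\le C\langle\chi|\eta-z|^2\rangle+C\langle(1-\chi)|\eta-z|\rangle=O(1/N).$$

Also $\langle\eta\rangle-z=O(1/N)$ by (9). Thus $\langle h(\eta)\rangle=h(z)+O(1/N)$, and (9) gives the remainder $O(N^{-2})$.

*Step 4: Identification with the estimator.* It remains to check the last two hypotheses of Proposition 1. Since $\langle\eta\rangle=z+O(1/N)$ and $H_{in}$ is a compact subset of the open set $H_a$, we have $\langle\eta\rangle\in H_a$ for large $N$. Taking $y=\eta(\theta)$ in (3) gives

$$D(p_\theta\|p_{\theta_z})\le|\theta-\theta_z|\,|\eta-z|.$$

The right side is bounded on $K$, and by (4) it is at most $(r/\delta)e^{D_z}|\eta-z|$ outside $K$. So $R(\theta_z)<\infty$ for $N\ge AM+1$, by Assumption A and by (5) with $N-1$ in place of $N$. Therefore $\eta(\tilde f_w[x^N])=\langle\eta\rangle$. Q.E.D.

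## V. The MDL Estimator

Put $\rho=w/w_J$. We take the definition adopted in [13, Section V], which agrees with that of Wallace and Freeman [15]. The MDL estimate is $f^w_{mdl}[x^N]=p_{\theta^*}$, where $\theta^*$ maximizes $e^{-ND_z}\rho$ over $\Theta$.

*Assumption B:* For some $y\in H_{in}$ and $M>0$, the function $e^{-MD_y}\rho$ is bounded on $\Theta$.

Assumption 4 of [13] requires this function to attain its maximum, so it implies Assumption B.

*Lemma 1:* Under Assumption B, a maximizer exists for all large $N$, and every maximizer satisfies

$$\eta(f^w_{mdl}[x^N])=z+\big(\nabla\ln w(\theta_z)-\tau(\theta_z)\big)/N+O(N^{-2}).$$

*Proof:* By (5), $e^{-ND_z}\rho=O(e^{-N\delta})$ uniformly outside $K$, while its value at $\theta_z$ is at least $\min_K\rho>0$. Hence for large $N$ the maximum is attained, and only in $K$. The gradient vanishes at a maximizer $\theta^*$, so $\eta^*=\eta(\theta^*)$ satisfies

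$$\eta^*=z+\nabla\ln\rho(\theta^*)/N=z+h_\rho(\eta^*)/N.$$

Here $h_\rho$ is the function $h$ of Section IV, formed with $\rho$ in place of $w$. Since $h_\rho$ is bounded, $\eta^*-z=O(1/N)$. Since it is Lipschitz, $h_\rho(\eta^*)=\nabla\ln\rho(\theta_z)+O(1/N)$. Now apply (1). Q.E.D.

## VI. Bias-Corrected Maximum-Likelihood Estimator

The bias-corrected MLE in the canonical parameter [1], [13] is $f^\theta_{bc}[x^N]=p_{\theta_{bc}}$, where

$$\theta^i_{bc}=\theta_z^i-\frac{1}{2N}\,g_{kl}\,\partial^l\partial^k\theta^i\Big|_{\eta=z}.$$

*Lemma 2:* We have $\eta(f^\theta_{bc}[x^N])=z+\tau(\theta_z)/N+O(N^{-2})$.

*Proof:* We have $\partial^k\theta^i=g^{ik}$, $\partial^l=g^{lj}\partial_j$, and $\partial_jg^{ik}=-g^{ia}T_{abj}g^{bk}$. Therefore

$$g_{kl}\,\partial^l\partial^k\theta^i=\partial_kg^{ik}=-2g^{ia}\tau_a.$$

Thus $\theta_{bc}=\theta_z+g^{-1}\tau/N$, with $g$ and $\tau$ evaluated at $\theta_z$. For large $N$ the segment from $\theta_z$ to $\theta_{bc}$ lies in $K$. The map $\eta$ has derivative $g$, and its second derivatives are bounded on $K$, so Taylor's theorem gives the claim. Q.E.D.

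## VII. Discussion

Corollary 1, Lemma 1 with $w=w_\eta=w_J^2$, and Lemma 2 give the same expansion. This proves the first half of Takeuchi's duality, with $O(N^{-2})$ in place of his $O(\sqrt{\ln N}/N^{3/2})$.

*Theorem 2:* Suppose that $w_J$ satisfies Assumption A and $w_\eta$ satisfies Assumption B. Then, uniformly for $z\in H_{in}$, each of

$$\eta(\tilde f_{w_J}[x^N]),\qquad \eta(f^{w_\eta}_{mdl}[x^N]),\qquad \eta(f^\theta_{bc}[x^N])$$

equals $z+\tau(\theta_z)/N+O(N^{-2})$.

The agreement of the last two is Firth's observation [6] that penalizing the likelihood by Jeffreys prior removes the leading bias in the canonical parameter. See also [10].

For $w=w_J$ we have $\rho=1$, so the MDL estimate is exactly the MLE. Theorem 1 for a constant prior now gives the second half, which is stated in [13] with error $O(N^{-2})$.

*Theorem 3:* Suppose that the prior $w=1$ satisfies Assumption A. Then, uniformly for $z\in H_{in}$,

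$$\eta(f^{w_J}_{mdl}[x^N])=z,\qquad \eta(\tilde f_1[x^N])=z+O(e^{-cN}).$$

When $\Theta=\Theta_a$ is open, the second relation is known to hold with no error term [5], [9].

Table I shows what has become of each part of the original proof of Theorem 1.

TABLE I
The Two Proofs of Theorem 1

| Task | In [13] | Here |
|---|---|---|
| Localization | Data-dependent ellipsoids of radius of order $\sqrt{(\ln N)/N}$ | One fixed compact set |
| Normalizing constant | Gaussian asymptotics with error terms | The bound $Z\ge ce^{-N\delta/2}$ |
| Posterior mean of $\nabla\ln w$ | Ratio of two Laplace approximations | A second use of (8) |
| Boundary integral | Estimated by slicing $\Theta$ along lines | Does not arise |

We close with two examples showing that the exponents cannot be improved.

*Example 1 (Normal Distributions):* Let $p_\theta$ be normal with mean $\theta$ and variance one, so that $\eta=\theta$. Take $\Theta=(-1,1)$, $z=0$, and $w(\theta)=1+\theta|\theta|^{1+\alpha}$ with $0<\alpha<1$. This prior is positive and of class $C^2$, and $w'(0)=0$. By symmetry, the remainder in (6) is

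$$\langle\eta\rangle=\frac{\int_{-1}^1|\theta|^{3+\alpha}e^{-N\theta^2/2}\,d\theta}{\int_{-1}^1e^{-N\theta^2/2}\,d\theta}.$$

The substitution $\theta=u/\sqrt N$ shows that this has exact order $N^{-(3+\alpha)/2}$. Since $\alpha$ may be arbitrarily small, no exponent larger than $3/2$ is valid in (6) for all $C^2$ priors.

*Example 2 (Poisson Distributions):* Here $\Theta=\mathbb R$, $\psi=\eta=g=e^\theta$, and $\tau=1/2$. Under $w_J$, the posterior of $\eta$ is a gamma distribution with shape $Nz+1/2$ and rate $N$, so the projected Bayes estimate is $z+1/(2N)$. The MDL estimate with $w_\eta$ maximizes $\eta^{Nz+1/2}e^{-N\eta}$ and has the same value. The bias-corrected MLE is

$$z\,e^{1/(2Nz)}=z+\frac1{2N}+\frac1{8zN^2}+O(N^{-3}).$$

Hence the order $N^{-2}$ in Theorem 2 is attained.
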